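\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Su}{\mathcal S^\eta}
\newcommand{\Ha}{\mathcal H}
\newcommand{\I}{\mathcal I^\alpha}
\newcommand{\E}{\mathcal E^\alpha}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathcal M}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\ov}{\overline}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\eop}{\hfill$\square$\medskip}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf Short Existence Proofs for Optimal Tree Branches and Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
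\maketitle

\begin{abstract}
This note gives short proofs of the existence theorems of Bressan, Palladino and Sun
\cite{BPS} for optimal tree branches and roots. In these problems a {\it sunlight} or a
{\it harvest functional}, minus a ramified transportation cost, is maximized over
measures of arbitrary mass.

For branches, the mass and the radius of a constrained maximizer bound each other, so that
the constraint eventually becomes irrelevant. In the plane this argument covers all
exponents $0<\alpha\le1$, while \cite{BPS} requires $\alpha>(\sqrt5-1)/2$.
For roots, one test function and one passage to the limit replace the barrier
constructions of the original proof. We also find that the optimal roots
have finite mass in dimension $d\ge4$.
\end{abstract}

\section{Introduction}

In \cite{BSu}, Bressan and Sun described the leaves or the root hair of a tree by a positive
measure $\mu$ on $\R^d$. This measure should maximize the light or the nutrients it collects,
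minus a multiple of the cost $\I(\mu)$ of a network joining it to the origin.
A pipe with flux $q$ costs $q^\alpha$ per unit length.
Maximizers were found in \cite{BSu} under a constraint on the mass of $\mu$.
Bressan, Palladino and Sun \cite{BPS} then removed the constraint: for branches in
dimension $d\ge3$ (Theorem~3.1 there), for branches in the plane (Theorem~3.2),
and for roots (Theorem~4.7).

Their proofs first bound the cost along a maximizing sequence. They then use the single path
property of optimal networks to estimate the flux pointwise, and modify the sequence
far from the origin and near it. For roots they also construct two families of radial barriers.
Our aim is to prove all three theorems with much less machinery. There are two
simplifications.
\begin{itemize}
\item[(i)] For branches, we take a maximizer among measures of mass at most $k$ and call
$m$ its actual mass. The only information we use on the flux is that it cannot exceed $m$.
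This already confines the measure to a ball of radius $R=Cm^{1-\alpha}$ and, for $d\ge3$,
gives $m\le C'R^{d-1}$. The hypothesis of the theorem says exactly that $(1-\alpha)(d-1)<1$.
Hence $m$ is bounded independently of $k$, and the proof is over.
No a priori bound on the cost is needed, nor the single path property.

\item[(ii)] For roots, we pass to the limit in the harvest $u\mu$, where $u$ is the density
of nutrients. Its mass is bounded by testing the equation with a cutoff function.
Its limit cannot charge the origin, because the Laplacian of a bounded subharmonic function
has no atoms. These two remarks take the place of the barriers, and the semicontinuity
theorem for the harvest functional quoted in \cite{BPS} is no longer needed.
\end{itemize}

Section~2 recalls the functionals and proves a lemma on the cost saved by removing mass.
Branches are treated in Section~3 and roots in Section~4.
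Section~5 records explicit bounds on the size of the optimal branches.
No result of \cite{BPS} is used. Besides textbook material, we quote only the three
facts (F1)--(F3) stated in Section~2.

Ramified transport was introduced in \cite{MMS,X}; see \cite{BCM,P} for the basic theory.
The harvest functional comes from \cite{BCS}. Several ingredients below are borrowed.
The dyadic shells, the half circle used as a competitor in the plane, and the choice of
radius in the cost bound for roots are due to \cite{BPS}. The inequality (\ref{lin}) is a crude
form of Santambrogio's first variation inequality \cite{S}, and estimates of this kind
bound the support at fixed mass in \cite{BSu,PSX}. Recovering a measure
as the quotient $(\Delta u+f(u))/u$ is a device from the theory for bounded measures
\cite{BCS,BSu}. The later papers \cite{BG,BGS} analyze the optimal shapes and refer to
\cite{BPS} for their existence; we know of no other existence proof.
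A mollification approach to related problems is developed in \cite{BVZ}.

\section{Review of the three functionals}

Throughout, $d\ge2$, $0<\alpha\le1$ and $c>0$. All measures are positive, and $\|\mu\|$ is
the total mass of $\mu$. We write $B_r$ for the open ball of radius $r$ about the origin,
and $\omega$ for the volume of the unit ball in $\R^{d-1}$. The letter $C$ denotes constants
depending only on the data of the problem.

\subsection{The sunlight functional}

Let $\mu$ be a bounded measure. For a unit vector ${\bf n}$, project $\mu$ orthogonally
onto ${\bf n}^\perp$ and call $\Phi^{\bf n}$ the density of the absolutely continuous part
of the projection. Given a light intensity $0\le\eta\in L^1(S^{d-1})$, set
\begin{equation}
\Su(\mu)~\doteq~\int_{S^{d-1}}\int_{{\bf n}^\perp}\bigl(1-e^{-\Phi^{\bf n}(y)}\bigr)\,dy\;
\eta({\bf n})\,d{\bf n},\qquad\quad b~\doteq~\|\eta\|_{L^1}.
\end{equation}
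The function $1-e^{-s}$ is subadditive and at most $\min\{s,1\}$. Therefore
\begin{equation}\label{S1}
\Su(\mu+\nu)\le\Su(\mu)+\Su(\nu),\qquad\quad \Su(\nu)\le b\,\|\nu\|,
\end{equation}
\begin{equation}\label{S2}
\Su(\nu)\le b\,\omega\, r^{d-1}\qquad\hbox{if $\nu$ is supported in $\ov B_r$.}
\end{equation}
The following fact is \cite[Lemma~2.3]{BSu}, integrated over ${\bf n}$ by Fatou's lemma.
\begin{itemize}
\item[{\bf (F1)}] If bounded measures $\mu_k$, supported in a fixed ball, converge weakly
to $\mu$, then $\Su(\mu)\ge\limsup_k\Su(\mu_k)$.
\end{itemize}

\subsection{The harvest functional}

Let $\Omega\doteq\{x_d<0\}$ and $\Omega_0\doteq\ov\Omega\setminus\{0\}$. We assume
\begin{itemize}
\item[{\bf (A)}] $f:[0,M]\to[0,K]$ is continuous and $f(M)=0$.
\end{itemize}
In \cite{BPS} it is also required that $f\in C^2$ and $f''<0$.

\begin{definition}
Let $\mu$ be a Radon measure on $\Omega_0$, of finite or infinite mass, which vanishes on sets of
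zero capacity. Let $u\in H^1_{loc}(\ov\Omega)$, with $0\le u\le M$.
The pair $(u,\mu)$ is {\bf admissible} if
\begin{equation}\label{weak}
\int_\Omega\nabla u\cdot\nabla\vp\,dx+\int u\vp\,d\mu~=~\int_\Omega f(u)\vp\,dx
\qquad\hbox{for all }\vp\in C_c^\infty(\R^d).
\end{equation}
Its harvest is $\Ha(u,\mu)\doteq\int u\,d\mu$.
\end{definition}

Pointwise values of Sobolev functions are always understood as limits of averages.
As in \cite{BPS}, mass on sets of zero capacity is disregarded.

We extend $u$ to $\R^d$ as an even function of $x_d$, and write $\widehat\mu$ for the sum of
$\mu$ and its mirror image in $\{x_d=0\}$. The Neumann problem (\ref{weak}) is then
equivalent to
\begin{equation}\label{pde}
\Delta u+f(u)~=~u\,\widehat\mu\qquad\hbox{in }\mathcal D'(\R^d).
\end{equation}
Indeed, (\ref{pde}) is the sum of (\ref{weak}) for $\vp$ and for its mirror image.
Conversely, (\ref{weak}) follows by testing (\ref{pde}) with $\vp(x_1,\dots,x_{d-1},-|x_d|)$.

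If $0\le u\le M$ and $\Delta u\ge-K$ on an open set, then $u+K|x|^2$ is
subharmonic there. We recall two classical consequences.
First, the averages $A_\delta u(x)$ of $u$ over the balls $x+B_\delta$ satisfy, at every point,
\begin{equation}\label{mean}
u~\le~A_\delta u+K\delta^2,\qquad\quad \lim_{\delta\to0}A_\delta u~=~u.
\end{equation}
Second, Caccioppoli's inequality bounds $u$ in $H^1_{loc}$ in terms of $K$ and $M$.
In particular, the measure $\Delta u$ vanishes on sets of zero capacity, such as points.

\subsection{Irrigation plans}

An {\it irrigation plan} for a bounded measure $\mu$ is a measure $P$ on the set of unit speed
paths $\gamma:[0,T(\gamma)]\to\R^d$ starting at the origin, whose image under
$\gamma\mapsto\gamma(T(\gamma))$ is $\mu$. (Labeling the paths by a parameter in
$[0,\|\mu\|]$ gives the equivalent description used in \cite{BPS}; see \cite{BCM}.)
The {\it flux} $q$ and the {\it length measure} $\ell$ of the plan are defined by
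$$q(x)\doteq P\bigl(\{\gamma\,;~x\in\gamma\}\bigr),\qquad\quad
\int\psi\,d\ell\doteq\int\!\!\int_0^{T(\gamma)}\psi(\gamma(t))\,dt\,dP(\gamma).$$
The cost of the plan and the {\it irrigation cost} of $\mu$ are
$$\E(P)\doteq\int q^{\alpha-1}\,d\ell,\qquad\quad\I(\mu)\doteq\inf_P\E(P).$$
Superposing two plans can only increase the flux. Moreover, $q\le\|\mu\|$ and
$\|\ell\|\ge\int|x|\,d\mu$. Hence
\begin{equation}\label{I1}
\I(\mu+\nu)\le\I(\mu)+\I(\nu),\qquad\quad\I(\mu)\ge\|\mu\|^{\alpha-1}\int|x|\,d\mu.
\end{equation}
For $\alpha=1$, straight paths give $\mathcal I^1(\mu)=\int|x|\,d\mu$.
We use two standard facts; see \cite[Chapters 3 and 4]{BCM}, and also \cite{MMS,P}.
\begin{itemize}
\item[{\bf (F2)}] If bounded measures $\mu_k$, supported in a fixed ball, converge weakly
to $\mu$, then $\I(\mu)\le\liminf_k\I(\mu_k)$.
\item[{\bf (F3)}] Loops can be erased: $\I(\mu)$ is the infimum of $\E(P)$ over plans
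concentrated on injective paths.
\end{itemize}

Of the next two inequalities, the first will serve for branches and the second for roots.
Either one shows that $\I$ is monotone.

\begin{lemma}\label{l:rem}
Let $\mu=\mu_1+\mu_2$ have mass at most $m$, where $0<m<\infty$. Then
\begin{equation}\label{lin}
\I(\mu)~\ge~\I(\mu_1)+\alpha\, m^{\alpha-1}\int|x|\,d\mu_2\,.
\end{equation}
If $\mu_2$ is concentrated on $\{|x|\ge r\}$, then also
\begin{equation}\label{mink}
\I(\mu)^{1/\alpha}~\ge~\I(\mu_1)^{1/\alpha}+r^{1/\alpha}\|\mu_2\|.
\end{equation}
\end{lemma}

\pf Both claims are clear if $\alpha=1$ or $\I(\mu)=\infty$. Otherwise,
let $P$ be a plan for $\mu$ with injective paths and finite cost. Weighting each path by
the value of $d\mu_i/d\mu$ at its endpoint gives a plan $P_i$ for $\mu_i$, with
$q=q_1+q_2$ and $\ell=\ell_1+\ell_2$. For every Borel set $A$, Tonelli's theorem yields
$$\int_Aq\,d\ell_i~=~\iint\hbox{length}(A\cap\gamma\cap\gamma')\,dP_i(\gamma)\,dP(\gamma')
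~=~\int_Aq_i\,d\ell.$$
Since the cost is finite, $q>0$ holds $\ell$-a.e. With $\lambda\doteq q^{-1}\ell$ we thus have
$\ell_i=q_i\lambda$, and we recover the usual energy formulas
$$\E(P)=\int(q_1+q_2)^\alpha\,d\lambda,\qquad\quad\E(P_i)=\int q_i^\alpha\,d\lambda.$$
As $q_1+q_2\le m$, concavity gives $(q_1+q_2)^\alpha\ge q_1^\alpha+\alpha m^{\alpha-1}q_2$.
This bound, and the reverse Minkowski inequality in $L^\alpha(\lambda)$, give respectively
$$\E(P)\ge\E(P_1)+\alpha m^{\alpha-1}\|\ell_2\|,\qquad\quad
\E(P)^{1/\alpha}\ge\E(P_1)^{1/\alpha}+\E(P_2)^{1/\alpha}.$$
Here $\|\ell_2\|\ge\int|x|\,d\mu_2$, while in the setting of (\ref{mink}) one has
$\E(P_2)\ge r\|\mu_2\|^\alpha$ by (\ref{I1}). Take the infimum over $P$, using (F3).
\eop

In particular,
\begin{equation}\label{tail}
\mu\bigl(\{|x|\ge r\}\bigr)~\le~\bigl(\I(\mu)/r\bigr)^{1/\alpha}.
\end{equation}
Accordingly, a measure with infinite mass outside some ball $B_r$ has infinite cost.
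For the remaining unbounded measures, calling $\mu^\ve$ the restriction of $\mu$ to
$\{|x|>\ve\}$, we take as definition the formula used in \cite{BPS}:
\begin{equation}\label{ext}
\I(\mu)~=~\sup_{\ve>0}\,\I(\mu^\ve).
\end{equation}
By monotonicity and (F2), this also holds for bounded measures on $\Omega_0$ with bounded
support. In both problems below, measures of infinite cost have payoff $-\infty$.

\section{Existence of optimal branches, with unrestricted total mass}

\begin{itemize}
\item[{\bf (OPB)}] {\it Maximize $\J(\mu)\doteq\Su(\mu)-c\,\I(\mu)$ over all Radon measures
$\mu$ on the closed half space $\{x_d\ge0\}$.}
\end{itemize}
A Radon measure of finite cost is bounded, so only bounded measures compete.
We assume $b>0$, since otherwise $\mu=0$ is optimal.

\begin{theorem}\label{t:B}
Let $d\ge3$ and $1-\frac1{d-1}<\alpha\le1$. Then (OPB) has an optimal solution with bounded
support and finite mass.
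\end{theorem}

\pf For $m>0$ define
\begin{equation}\label{R}
R(m)~\doteq~\frac b{c\alpha}\,m^{1-\alpha}.
\end{equation}
If $\mu$ has finite cost, $\|\mu\|\le m$ and $\nu\le\mu$, then (\ref{lin}) reads
\begin{equation}\label{save}
c\,\I(\mu)-c\,\I(\mu-\nu)~\ge~\frac b{R(m)}\int|x|\,d\nu.
\end{equation}
We compare this saving with the light lost by removing $\nu$, which is at most $\Su(\nu)$.

\step1 Let $\nu$ be the part of $\mu$ outside $\ov B_{R(m)}$. If $\nu\ne0$, the saving is
strictly larger than $b\|\nu\|\ge\Su(\nu)$, so removing $\nu$ strictly increases $\J$.

For $k>0$, let $\M_k$ be the set of measures on the half space with mass at most $k$.
To maximize $\J$ on $\M_k$, it thus suffices to consider measures supported in $\ov B_{R(k)}$.
These form a weakly compact set. By (F1) and (F2) there is a maximizer $\mu_k$, and it has finite
cost because $\J(\mu_k)\ge\J(0)=0$. An atom collects no light, so we can assume $\mu_k(\{0\})=0$.

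\step2 Suppose $m\doteq\|\mu_k\|>0$ and set $R\doteq R(m)$. By step 1, $\mu_k$ is supported in
$\ov B_R$. Hence it is the sum of its restrictions $\nu_j$ to the shells
\begin{equation}\label{shell}
\{r_j/2<|x|\le r_j\},\qquad\quad r_j\doteq2^{-j}R,\qquad j\ge0.
\end{equation}
Removing $\nu_j$ cannot increase $\J$. By (\ref{save}) and (\ref{S2}), this implies
$$\frac bR\cdot\frac{r_j}2\,\|\nu_j\|~\le~b\,\omega\,r_j^{d-1}.$$
Since $d\ge3$, summing over $j$ we obtain
\begin{equation}\label{mR}
m~\le~2\omega R\sum_{j\ge0}r_j^{d-2}~\le~4\omega R^{d-1}
~=~4\omega\Bigl(\frac b{c\alpha}\Bigr)^{d-1}m^{(1-\alpha)(d-1)}.
\end{equation}
By hypothesis $(1-\alpha)(d-1)<1$. Therefore $\|\mu_k\|\le m^*$, for some $m^*>0$
independent of $k$.

\step3 Any bounded competitor $\mu$ lies in some $\M_k$, while $\mu_k\in\M_{m^*}$. Hence
$\J(\mu)\le\J(\mu_k)\le\J(\mu_{m^*})$, and $\mu_{m^*}$ solves (OPB).
\eop

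\subsection{The planar case}

For $d=2$ the series in (\ref{mR}) diverges. Following \cite{BPS}, we then put a half circle
of leaves in place of the removed shell.

\begin{theorem}\label{t:B2}
Let $d=2$ and $0<\alpha\le1$. Then (OPB) has an optimal solution with bounded support and
finite mass.
\end{theorem}

\pf Only the bound on $\|\nu_j\|$ in step 2 has to be changed. Write $r=r_j$, and let $\sigma$
have constant density $r^{-1/2}$ with respect to length on the half circle
$\Gamma\doteq\{|x|=r,~x_2\ge0\}$. Its mass is $\pi r^{1/2}$, and it can be irrigated along
a single arc of length $(1+\pi)r$. Hence $\I(\sigma)\le Cr^{1+\alpha/2}$.

In any direction, the projection of $\Gamma$ is an interval of length at most $2r$.
Being convex, it contains the projection of the whole half disc. Replacing $\nu_j$ by $\sigma$
therefore leaves $\Phi^{\bf n}$ unchanged outside this interval. Inside it, the new density is at
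least $r^{-1/2}$, because projections do not increase length. Since $e^{-s}\le s^{-\alpha}$,
$$\Su(\mu_k)-\Su(\mu_k-\nu_j+\sigma)~\le~2br\exp(-r^{-1/2})~\le~2b\,r^{1+\alpha/2}.$$

If $\|\nu_j\|\ge\pi r^{1/2}$, then $\mu_k-\nu_j+\sigma\in\M_k$. The maximality of $\mu_k$,
together with (\ref{save}) and the subadditivity of $\I$, now gives
$$\frac bR\cdot\frac r2\,\|\nu_j\|~\le~2b\,r^{1+\alpha/2}+c\,\I(\sigma)~\le~Cr^{1+\alpha/2}.$$
In all cases, then, $\|\nu_j\|\le\pi r_j^{1/2}+CR\,r_j^{\alpha/2}$. Summing over $j$,
$$m~\le~C\bigl(R^{1/2}+R^{1+\alpha/2}\bigr)
~\le~C\bigl(m^{(1-\alpha)/2}+m^{(1-\alpha)(1+\alpha/2)}\bigr).$$
Both exponents are less than $1$, so again $m$ is bounded independently of $k$.
\eop

The range of $\alpha$ cannot be enlarged: for $d=2$ and $\alpha=0$ the payoff
may be unbounded \cite{BG}.

\section{Existence of optimal roots, with unrestricted size}

\begin{itemize}
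\item[{\bf (OPR)}] {\it Maximize $\J(u,\mu)\doteq\Ha(u,\mu)-c\,\I(\mu)$ over all admissible
pairs $(u,\mu)$.}
\end{itemize}
It is convenient to relax the equation. We call $(u,\nu)$ a {\it subsolution} if $\nu$ is a
bounded measure on $\Omega_0$ vanishing on sets of zero capacity, $u:\R^d\to[0,M]$ is even
in $x_d$, and
\begin{equation}\label{sub}
\Delta u+f(u)~\ge~u\,\widehat\nu\qquad\hbox{in }\mathcal D'(\R^d).
\end{equation}
In a subsolution, mass can be removed from $\nu$ without changing $u$.
Let $J^*$ be the supremum of $\J$ over all subsolutions.
If $(u,\mu)$ is admissible and has finite cost, then each $(u,\mu^\ve)$ is a subsolution, and
\begin{equation}\label{relax}
\J(u,\mu)~\le~\liminf_{\ve\to0}\J(u,\mu^\ve)~\le~J^*.
\end{equation}
It thus suffices to find an admissible pair with payoff at least $J^*$.

Fix $0\le\vp\in C_c^\infty(B_2)$ with $\vp=1$ on $\ov B_1$. Testing (\ref{sub}) with
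$\vp_r(x)\doteq\vp(x/r)$ gives
\begin{equation}\label{ball}
\int_{|x|\le r}u\,d\nu~\le~\int\bigl(u\,\Delta\vp_r+f(u)\vp_r\bigr)\,dx~\le~C(r^{d-2}+r^d).
\end{equation}
Notice that (\ref{sub}) is needed here only on $B_{2r}$.

\begin{lemma}\label{l:cpt}
Let $(u_k,\nu_k)$ be subsolutions, with $\nu_k$ supported in $\ov B_R$ and $\I(\nu_k)\le\kappa$.
Then there is an admissible pair $(u,\mu)$, with $\mu$ supported in $\ov B_R$ and
$\I(\mu)\le\kappa$, such that $\J(u,\mu)\ge\limsup_k\J(u_k,\nu_k)$.
\end{lemma}

\pf We can assume that the upper limit is a limit, and consider only $k>2R$.

\step1 The standard method of sub- and supersolutions provides an even function $v_k$ with
\begin{equation}\label{vk}
u_k\le v_k\le M,\qquad\quad\Delta v_k+f(v_k)=v_k\,\widehat\nu_k\qquad\hbox{in }B_k\,.
\end{equation}
We recall the argument. Let $g(x,s)$ be the value of $f$ at the point of $[u_k(x),M]$ nearest
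to $s$, and let $v_k$ minimize
$$\int_{B_k}\Bigl(\frac12|\nabla v|^2-\int_0^{v(x)}g(x,s)\,ds\Bigr)dx
+\frac12\int v^2\,d\widehat\nu_k$$
among even functions $v\in u_k+H_0^1(B_k)$. A minimizer exists because $g$ is bounded and the
last term is convex and lower semicontinuous; indeed, $H^1$ convergence implies convergence
$\widehat\nu_k$-a.e.\ along a subsequence. For $\psi\in H^1_0(B_k)\cap L^2(\widehat\nu_k)$ we have
$$\int\nabla v_k\cdot\nabla\psi\,dx+\int v_k\psi\,d\widehat\nu_k~=~\int g(x,v_k)\psi\,dx,$$
by minimality if $\psi$ is even and by symmetry if $\psi$ is odd. For $\psi\ge0$, density and
Fatou's lemma turn (\ref{sub}) into
$$\int\nabla u_k\cdot\nabla\psi\,dx+\int u_k\psi\,d\widehat\nu_k~\le~\int f(u_k)\psi\,dx.$$
With $\psi=(u_k-v_k)^+$ the two right hand sides agree, and subtraction gives $\psi=0$.
With $\psi=(v_k-M)^+$ the first right hand side vanishes, and again $\psi=0$.
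This proves (\ref{vk}).

\step2 The measures $h_k\doteq v_k\nu_k$ have uniformly bounded mass by (\ref{ball}).
The measures $\nu_k$ are uniformly bounded away from the origin by (\ref{tail}), and the
functions $v_k$ are bounded in $H^1_{loc}$. Along a subsequence,
$$v_k\to u~\hbox{ in }L^1_{loc}(\R^d),\qquad h_k\rightharpoonup h~\hbox{ on }\R^d,\qquad
\nu_k\rightharpoonup\nu~\hbox{ on }\R^d\setminus\{0\}.$$
By (\ref{vk}), and since all $h_k$ are supported in $\ov B_R$,
\begin{equation}\label{lim}
\Delta u+f(u)=\widehat h,\qquad\quad\|h\|=\lim_k\|h_k\|\ge\limsup_k\Ha(u_k,\nu_k).
\end{equation}
As $0\le u\le M$ and $\Delta u\ge-K$, we have $u\in H^1_{loc}$, and $h$ vanishes on sets of zero
capacity. In particular $h(\{0\})=0$.

\step3 For fixed $\delta>0$, the continuous functions $A_\delta v_k$ converge to $A_\delta u$
locally uniformly. By (\ref{mean}), for $0\le\psi\in C_c(\R^d\setminus\{0\})$ we get
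$$\int\psi\,dh~\le~\lim_k\int\psi\,(A_\delta v_k+K\delta^2)\,d\nu_k
~=~\int\psi\,(A_\delta u+K\delta^2)\,d\nu.$$
Letting $\delta\to0$, dominated convergence yields $h\le u\nu$. In particular $u>0$ holds $h$-a.e.,
and the measure $\mu\doteq u^{-1}h$ satisfies
$$u\mu=h,\qquad\quad\mu\le\nu.$$
Like $h$, it vanishes on sets of zero capacity. By (\ref{lim}), the pair $(u,\mu)$ is
admissible and its harvest is at least $\limsup_k\Ha(u_k,\nu_k)$.

Finally, let $\zeta:\R^d\to[0,1]$ be continuous, equal to $0$ near the origin and to $1$
for $|x|\ge\ve$. Monotonicity and (F2) give
$$\I(\mu^\ve)~\le~\I(\zeta\nu)~\le~\liminf_k\I(\zeta\nu_k)~\le~\liminf_k\I(\nu_k).$$
By (\ref{ext}), the same bound holds for $\I(\mu)$.
\eop

\begin{theorem}\label{t:R}
Let $f$ satisfy (A), and let $1-\frac1d<\alpha\le1$. Then (OPR) has an optimal solution
$(u,\mu)$, where $\mu$ has bounded support and possibly infinite mass.
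\end{theorem}

\pf {\bf 1.} The pair $(M,0)$ has payoff zero. We can thus choose subsolutions with
$0\le\J(u_k,\nu_k)\to J^*$. Suppose that $I\doteq\I(\nu_k)\ge1$. Using (\ref{ball}) and
(\ref{tail}) with $r=I^{1/(1+\alpha d)}\ge 1$, we find
$$c\,I~\le~\int u_k\,d\nu_k~\le~Cr^d+M(I/r)^{1/\alpha}~=~(C+M)\,I^{d/(1+\alpha d)}.$$
By hypothesis $d<1+\alpha d$. Hence $\I(\nu_k)\le\kappa$, for some $\kappa\ge1$ independent of $k$.

\step2 Let $\nu$ be bounded, with $\I(\nu)\le\kappa$, and let $\nu'\le\nu$ be concentrated on
$\{|x|\ge r\}$. On $[0,\kappa^{1/\alpha}]$ the function $t^\alpha$ has slope at least
$\alpha\kappa^{1-1/\alpha}$. Therefore (\ref{mink}) implies
\begin{equation}\label{save2}
\I(\nu)-\I(\nu-\nu')~\ge~\alpha\,\kappa^{1-1/\alpha}\,r^{1/\alpha}\,\|\nu'\|.
\end{equation}
Removing $\nu'$ from a subsolution lowers the harvest by at most $M\|\nu'\|$.
Define $R$ by $c\alpha\kappa^{1-1/\alpha}R^{1/\alpha}=M$. Then restricting each $\nu_k$ to
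$\ov B_R$ does not lower the payoff. Lemma~\ref{l:cpt} now yields an admissible pair
with $\J(u,\mu)\ge J^*$, which is optimal by (\ref{relax}).
\eop

\begin{remark}{\rm
The finiteness of $\|\mu\|$ is left open in \cite{BPS}. For $d\ge4$ it follows from the
above estimates. Let $\nu'$ be the restriction of the optimal measure just found to the $j$-th shell
in (\ref{shell}). For small $\ve$, the pair $(u,\mu^\ve-\nu')$ is a subsolution, so its payoff is at most
$J^*=\J(u,\mu)$. Apply (\ref{save2}) to $\mu^\ve$ and let $\ve\to0$. By (\ref{relax}) and
(\ref{ball}),
$$r_j^{1/\alpha}\,\|\nu'\|~\le~C\int u\,d\nu'~\le~Cr_j^{d-2}.$$
Since $1/\alpha<2\le d-2$, the masses of the shells have a finite sum.}
\end{remark}

\begin{remark}{\rm
In \cite{BPS} the hypothesis $\alpha>1-\frac1d$ is stated in Lemmas 4.4 and 4.5, on which
Theorem~4.7 rests, and is not repeated in that theorem. It cannot simply be dropped.
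Take $d=2$, $\alpha<\frac12$ and $f(M/2)>0$. Set $u=\frac M2+\delta s(1-s)$, where $s$ is the
fractional part of $x_1$, and let $\nu_n$ be $4\delta/M$ times the length on
$\{1,\dots,n\}\times[-n,0]$. For a fixed small $\delta>0$, the pair $(u,\nu_n)$ is a subsolution
with harvest $2\delta n^2$. If $n$ is a power of $2$, irrigation through the centers of dyadic squares
costs at most $C\sum_{j\ge0}(n/2^j)^2\,2^j\,4^{\alpha j}\le Cn^2$. For small $c$ the payoffs
tend to $+\infty$. By Lemma~\ref{l:cpt}, applied to constant sequences, the payoff in (OPR) is
then unbounded.}
\end{remark}

\section{Explicit dependence on the parameters}

For $d\ge3$, the proof of Theorem~\ref{t:B} also gives the bound on the radius obtained
by rescaling in \cite[Proposition~5.3]{BPS}, now with an explicit constant and together
with a bound on the mass.

\begin{corollary}
In the setting of Theorem~\ref{t:B}, let $\theta\doteq1-(1-\alpha)(d-1)>0$ and
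$$R^*~\doteq~\left(\frac{(4\omega)^{1-\alpha}\,\|\eta\|_{L^1}}{c\,\alpha}\right)^{1/\theta}.$$
Then every optimal measure $\mu$ for (OPB) is supported in $\ov B_{R^*}$ and satisfies
$\mu(\R^d\setminus\{0\})\le4\omega\,(R^*)^{d-1}$.
\end{corollary}

\pf Delete from $\mu$ any atom at the origin. If the remaining measure has mass $m>0$, it
maximizes $\J$ on $\M_m$, so step 2 in the proof of Theorem~\ref{t:B} applies to it.
It is thus supported in $\ov B_R$, where $R=\frac b{c\alpha}m^{1-\alpha}$ and
$m\le4\omega R^{d-1}$. Eliminating $m$ gives $R\le R^*$.
\eop

\end{document}
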